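# How Much Beyond-Pairwise Correlation Can Pairwise Inputs Produce?

Claude

*Autonomous unpublished manuscript*

## Abstract

A circuit in which cells share inputs only in pairs can still produce spike patterns that a pairwise maximum entropy model fails to capture. How large can this failure be? Here, we consider $N$ binary cells whose responses are arbitrary functions of mutually independent inputs, each of which reaches at most two cells. We prove that the Kullback–Leibler divergence between the response distribution and its pairwise fit is at most $N/3$ bits, for every wiring pattern, input distribution and set of firing rates. Equality holds exactly when the responses split into independent triplets, each with the exclusive-or distribution.

The constant improves on the value $1/2$ given by the standard entropy inequality for such networks. Both restrictions are needed: the bound fails if inputs may reach three cells, and its per-bit analogue fails for cells with more than two response states. Any deviation above one third of a bit per binary cell therefore rules out every architecture with independent pairwise inputs.

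## Author Summary

When a pairwise model fits neural data poorly, it is tempting to infer that some input is shared by many cells. This inference is unsafe, because inputs shared by only two cells also create higher-order structure. We determine how much structure they can create. If the inputs are independent and each cell either spikes or stays silent, the limit is one third of a bit per cell. Three cells already reach this limit, and no larger circuit does better per cell.

## Introduction

Pairwise maximum entropy (PME) models describe a population through its firing rates and pairwise correlations. The divergence $D_{KL}(P,\tilde P)$ between a response distribution $P$ and its PME fit $\tilde P$ measures what this description omits [1, 2].

Barreiro, Gjorgjieva, Rieke and Shea-Brown [3] studied how this quantity depends on circuit architecture. Among their three-cell threshold circuits, the largest deviation, over $0.5$ bits, came from inputs shared only by pairs. In larger populations, pairwise inputs arranged on a ring produced smaller deviations than global inputs of the same type. They asked whether a large deviation implies an input shared by more than two cells, and gave a qualified answer for the circuits they examined. An unconditional answer requires the largest deviation over all circuits with pairwise inputs.

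Three lines of work bear on this problem. First, without wiring constraints, the entropy of a population can be logarithmic in $N$ while that of its pairwise fit is linear [4, 5]. The deviation can then approach one bit per cell.

Second, Steudel and Ay [6] proved that if no three observed variables have a common ancestor, then
$$
H(X_1,\dots,X_N)\ \ge\ \frac12\sum_i H(X_i). \tag{1}
$$
Closely related bounds follow from the inequalities of Finner and Shearer [7, 8], and extend to quantum sources [9]. For binary cells, Equation 1 gives $D_{KL}\le N/2$, which is the best previous uniform bound that we know. Steudel and Ay also observed that three pairwise inputs can generate the exclusive-or (XOR) distribution, for which $D_{KL}=N/3$.

Third, the wiring constrains the covariance matrix of the responses [10]. Such constraints alone do not distinguish $P$ from $\tilde P$, since the two have the same covariances.

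Here, we close the gap between $1/3$ and $1/2$. Equation 1 is itself sharp, as identical pairs of cells show. But the dependence within such pairs is fully captured by the PME model. We prove that any loss of entropy beyond $N/3$ bits must likewise be visible in the pairwise statistics.

## Results

We first state the bound and explain its origin. We then show what happens when its assumptions are relaxed. The full proof is in Materials and Methods.

### Circuits with pairwise inputs

Cell $i$ has response $X_i=+1$ if it spikes and $X_i=-1$ otherwise. A *circuit with pairwise inputs* consists of mutually independent random variables $Z_{ij}=Z_{ji}$, one for each pair of cells, and responses
$$
X_i=f_i\big((Z_{ij})_{j\ne i}\big)\in\{-1,+1\},\qquad i=1,\dots,N .
$$
The inputs may take values in any spaces, and the $f_i$ may be any measurable functions. A missing connection is a constant input. Noise private to cell $i$ can be included in one of its inputs and ignored by the other recipient. The definition thus covers sum-and-threshold cells, as well as integrate-and-fire cells observed in one time bin.

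Let $P$ be the distribution of $X=(X_1,\dots,X_N)$. Let $Y$ have the PME distribution $\tilde P$, which has the largest entropy among distributions with the same means and covariances as $P$. Entropies are in bits. Writing $T(X)=\sum_iH(X_i)-H(X)$ for the multi-information, we have the standard identity [1, 2]
$$
D_{KL}(P,\tilde P)=H(Y)-H(X)=T(X)-T(Y). \tag{2}
$$

### Pairwise inputs produce at most one third of a bit per cell

An *XOR triplet* is a set of three responses distributed uniformly over the four patterns with a prescribed product, either $+1$ or $-1$.

**Theorem.** *For every circuit of $N$ binary cells with independent pairwise inputs,*
$$
D_{KL}(P,\tilde P)\le \frac N3 .
$$
*Equality holds if and only if the responses can be partitioned into mutually independent XOR triplets.*

To build an XOR triplet, let $Z_{12},Z_{13},Z_{23}$ be fair signs and let each cell multiply its two inputs [6]. The responses are pairwise independent and have joint entropy two bits, so the deviation is one bit. Disjoint copies attain the bound whenever three divides $N$, and give $\lfloor N/3\rfloor$ for every $N$.

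If the responses are pairwise independent and unbiased, then $\tilde P$ is uniform. This gives a sharp strengthening of Equation 1.

**Corollary.** *If $N$ pairwise independent unbiased bits are functions of independent variables, each used by at most two of the bits, then their joint entropy is at least $2N/3$.*

### Why one third?

Reveal the responses one at a time, at independent uniform times in $[0,1]$. The multi-information is the total information that earlier responses provide about later ones. A cell in an XOR triplet that is revealed at time $t$ is determined if both partners have appeared. This has probability $t^2$, and $\int_0^1t^2\,dt=1/3$.

For unbiased, uncorrelated cells, we show that no circuit does better than $t^2$. A component of $X_i$ that depends jointly on two or more inputs cannot be predicted until at least two other cells have appeared. A component that depends only on $Z_{ij}$ is uncorrelated with $X_j$. Because $X_j$ is binary, it is then useless by itself for predicting that component. It becomes useful only when a further input to cell $j$ is known, which costs a second factor of $t$.

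Correlations and bias each add an error term to this argument. We show that the first is outweighed by $T(Y)$. The second is outweighed by the reduced entropy of the biased cells, together with the remainder of $T(Y)$.

### What happens when the assumptions are relaxed?

**Inputs shared by three cells can produce half a bit per cell.** Take $r+1$ independent fair signs, and one cell for the product of each pair. Each input reaches $r$ cells. The $N=r(r+1)/2$ responses are unbiased and pairwise independent. They determine the inputs exactly up to a common sign, so $H(X)=r$ and
$$
\frac{D_{KL}}N=\frac{r-1}{r+1}. \tag{3}
$$
For $r=3$, six cells produce a deviation of three bits.

**Sum-and-threshold cells with widely shared inputs can approach one bit per cell.** Take a projective plane of prime order $q$. It has $N=q^2+q+1$ points and $N$ lines, each line has $q+1$ points, and any two lines meet in one point. Place an independent Bernoulli($p$) input at each point, with $(1-p)^{q+1}=1/2$. Assign to each line a cell that spikes if any input on the line is active.

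The responses have mean zero and common covariance $\rho=4(1-p)^{2q+1}-1=p/(1-p)$. The same moments arise if we draw a fair sign $\sigma$ and then draw the responses independently with mean $\sigma\sqrt\rho$. Let $h(m)$ denote the entropy of a $\pm1$ variable with mean $m$. Then $H(Y)\ge Nh(\sqrt\rho)$, whereas $H(X)$ is at most the input entropy $Nh(1-2p)$. As $q\to\infty$ we have $p\to0$, and hence $D_{KL}/N\to1$.

**Binary responses are essential.** Let $N\ge3$ and let every $Z_{ij}$ be a fair sign. Let cell $i$ report its $N-1$ inputs up to a common sign, which is a word of $N-2$ bits. The words of cells $i$ and $j$ can be written as $(Z_{ik}Z_{ij})_{k\ne i,j}$ and $(Z_{jk}Z_{ij})_{k\ne i,j}$, so they are independent and uniform.

All words together determine the inputs exactly up to one sign, so their joint entropy is $\binom N2-1$. The maximum entropy distribution with the same two-cell marginals has entropy $N(N-2)$. The deviation per response bit is therefore $(N-1)/(2N)$. This exceeds $1/3$ for $N\ge4$ and tends to $1/2$.

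## Discussion

For binary cells with independent pairwise inputs, the largest possible deviation per cell is already reached at $N=3$. It cannot be increased by dense wiring, unequal firing rates or a different choice of input statistics.

### Inferring anatomy from a failure of the pairwise model

The theorem supplies a sharp threshold for the anatomical question raised in [3]. Suppose that binary responses are generated from independent sources of randomness, possibly through unobserved cells and several stages of processing. If $D_{KL}>N/3$, then some source influences at least three of the recorded cells. No smaller constant supports this conclusion for all $N$.

This criterion detects cases that Equation 1 and covariance tests miss. The six-cell circuit of Equation 3 satisfies Equation 1 on every subset of cells, and its covariance matrix is the identity. Its deviation of three bits nevertheless exceeds the two bits allowed by the theorem.

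Equation 1 remains the better bound for sparse firing. It gives $D_{KL}\le\frac12\sum_iH(X_i)$, which is below $N/3$ when the average single-cell entropy is below $2/3$ bit. For equal rates, this corresponds to a firing probability below about $0.17$ per bin.

### Scope and open questions

A fluctuating stimulus that reaches all cells is a global input, so the theorem applies to responses at a fixed stimulus. Recurrent circuits are covered only if each independent source still influences at most two recorded cells.

Three questions remain open here. First, we have not determined the exact maximum when $N>3$ is not a multiple of three. Second, the best constant for sum-and-threshold cells with pairwise inputs may be smaller than $1/3$. Disjoint copies of the three-cell circuit in [3] show that it exceeds $1/6$. Finally, Equation 3 suggests the constant $(r-1)/(r+1)$ for inputs that reach at most $r$ cells. Our theorem is the case $r=2$.

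## Materials and Methods

### Notation and elementary estimates

The binary entropy has the expansion
$$
1-h(m)=\sum_{k\ge1}\frac{m^{2k}}{2k(2k-1)\ln2},
$$
whose coefficients are positive and sum to one. Hence $h(m)\ge1-m^2$, with equality only for $m\in\{0,\pm1\}$. The first two terms also give
$$
s(m):=1-h(m)-\tfrac23m^2\ \ge\ 0.0546\,m^2+0.12\,m^4. \tag{4}
$$

Write $m_i=\mathbf E X_i$ and $\rho_{ij}=\operatorname{Cov}(X_i,X_j)$. These are also the moments of $Y$. For $U=X$ or $U=Y$, and a set $B$ of cells not containing $i$, define
$$
V_i^U(B)=\operatorname{Var}\mathbf E[U_i\mid U_B].
$$
Pinsker's inequality [11] and the bound $h(m)\ge1-m^2$ give, respectively,
$$
\frac{V_i^U(B)}{2\ln2}\ \le\ I(U_i;U_B)\ \le\ h(m_i)-(1-m_i^2)+V_i^U(B). \tag{5}
$$

Let $\mathbf E_t$ denote the average over a random set $B$ that contains each eligible cell independently with probability $t$. Ordering the cells by independent uniform times and applying the chain rule gives
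$$
T(U)=\sum_i\int_0^1\mathbf E_t\,I(U_i;U_B)\,dt. \tag{6}
$$
Using the chain rule in a random order is a standard device; see, for example, [12].

We also use the orthogonal decomposition of Hoeffding and of Efron and Stein [13]:
$$
X_i=\sum_{A\subseteq\{1,\dots,N\}\setminus\{i\}}f_{i,A}.
$$
Here $f_{i,A}$ depends only on $Z_{iA}=(Z_{ik})_{k\in A}$, and vanishes when any one of these inputs is averaged out. The weights $W_i(A)=\mathbf Ef_{i,A}^2$ sum to one, and $W_i(\emptyset)=m_i^2$.

Set $a_{ij}=W_i(\{j\})$. When $a_{ij}>0$, define $u_{ij}$ and $c_{ij}$ by
$$
\mathbf E[X_i\mid Z_{ij}]=m_i+\sqrt{a_{ij}}\,u_{ij},\qquad c_{ij}=\mathbf E[u_{ij}X_j].
$$
Thus $u_{ij}$ is a function of $Z_{ij}$ with mean zero and variance one. Since $X_i$ and $X_j$ are independent given $Z_{ij}$,
$$
\rho_{ij}^2=a_{ij}c_{ij}^2,\qquad c_{ij}^2\le a_{ji}. \tag{7}
$$
If $a_{ij}=0$, then $\rho_{ij}=0$, and terms involving $u_{ij}$ are omitted. Sums over $i\ne j$ run over ordered pairs.

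Finally, for a set $B$ containing neither $i$ nor $j$, let
$$
Q_{ij}(B)=\operatorname{Var}\mathbf E[u_{ij}\mid X_j,Z_{jB}],\qquad Q_{ij}(t)=\mathbf E_t\,Q_{ij}(B).
$$
This measures how well cell $j$ reveals $u_{ij}$ when some of its other inputs are known. Further conditioning cannot reduce explained variance, so $0\le Q_{ij}(t)\le Q_{ij}(1)\le1$.

### Predicting one cell from the others

**Lemma 1.** *For every cell $i$ and every $t\in[0,1]$,*
$$
\mathbf E_tV_i^X(B)\le t^2(1-m_i^2)+t\sum_{j\ne i}a_{ij}\big(Q_{ij}(t)-t\big).
$$

*Proof.* Fix $B$, and let $Z_{\rm in}$ collect the inputs $Z_{jk}$ with $j,k\in B$. Given $Z_{\rm in}$, the pairs $(Z_{ij},X_j)$ for $j\in B$ and the inputs $Z_{ik}$ for $k\notin B$ are functions of disjoint sets of the remaining inputs. They are therefore conditionally independent.

Put $F_A=\mathbf E[f_{i,A}\mid X_B,Z_{\rm in}]$. By this independence, $F_A=0$ unless $A\subseteq B$. For $A\subseteq B$, the function $F_A$ depends only on $(X_A,Z_{\rm in})$. It vanishes when any one $X_j$ with $j\in A$ is averaged out given $Z_{\rm in}$. Hence the $F_A$ are orthogonal.

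We have $\mathbf EF_A^2\le W_i(A)$ for all $A$, and $\mathbf EF_{\{j\}}^2=a_{ij}Q_{ij}(B\setminus\{j\})$ for $j\in B$. Thus
$$
V_i^X(B)\le\operatorname{Var}\mathbf E[X_i\mid X_B,Z_{\rm in}]
\le\sum_{j\in B}a_{ij}Q_{ij}(B\setminus\{j\})+\sum_{A\subseteq B,\ |A|\ge2}W_i(A).
$$
The first sum averages to $t\sum_ja_{ij}Q_{ij}(t)$. The second averages to at most $t^2(1-m_i^2-\sum_ja_{ij})$. ∎

Define
$$
y_{ij}(t)=Q_{ij}(t)-t-(1-t)c_{ij}^2,\qquad L_{ij}=\int_0^1t\,y_{ij}(t)\,dt .
$$
We have $h(m)-\frac23(1-m^2)=\frac13-s(m)$ and $\int_0^1t(1-t)\,dt=\frac16$. Lemma 1 and Equations 5–7 therefore give
$$
T(X)\le\frac N3+\frac16\sum_{i\ne j}\rho_{ij}^2+\sum_j\Big(\sum_{i\ne j}a_{ij}L_{ij}-s(m_j)\Big). \tag{8}
$$
It remains to show that the terms after $N/3$ sum to at most $T(Y)$.

### What one binary response reveals about its inputs

The next estimate shows that the error caused by the bias of cell $j$ does not grow with its number of neighbors.

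**Lemma 2.** *Fix a cell $j$ and any set $J$ of cells $i$ with $a_{ij}>0$. For $t\in[0,1]$,*
$$
\sum_{i\in J}y_{ij}(t)\le(1-t)m_j^2-t\sum_{i\in J}(a_{ji}-c_{ij}^2).
$$

*Proof.* We may assume that $n=|J|\ge1$ and, by continuity, that $t<1$. For $i\in J\setminus B$, set
$$
\mu_B=\mathbf E[X_j\mid Z_{jB}],\qquad
\gamma_{i,B}=\mathbf E[u_{ij}X_j\mid Z_{jB}],\qquad
R_{i,B}=\frac{\gamma_{i,B}^2}{1-\mu_B^2}.
$$
If $\mu_B^2=1$, then $\gamma_{i,B}=0$, and we take $R_{i,B}=0$. Every function of the binary variable $X_j$ is affine, so conditional linear regression gives
$$
Q_{ij}(B)=\mathbf ER_{i,B}=\mathbf E\gamma_{i,B}^2+\mathbf E[\mu_B^2R_{i,B}]. \tag{9}
$$
We bound the two terms separately.

First, $\gamma_{i,B}$ is the sum of $\mathbf E[u_{ij}f_{j,A}\mid Z_{j,A\setminus\{i\}}]$ over the sets $A\ni i$ with $A\setminus\{i\}\subseteq B$. These summands are orthogonal, and have second moments at most $W_j(A)$. The summand for $A=\{i\}$ is the constant $c_{ij}$. Each other summand is present with probability at most $t$. Therefore
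$$
\sum_{i\in J}\mathbf E_t\mathbf E\gamma_{i,B}^2
\le\sum_{i\in J}(c_{ij}^2-ta_{ji})+t\sum_A|A\cap J|\,W_j(A). \tag{10}
$$

Second, given $Z_{jB}$, the constant $1$ and the functions $u_{ij}$ with $i\in J\setminus B$ are orthonormal. Bessel's inequality gives $\sum_{i\in J\setminus B}R_{i,B}\le1$, and this sum is empty if $J\subseteq B$. Let $B'$ contain each cell other than $j$ independently with probability $t$. Conditioning on $i\notin B'$ gives the random set $B$ used in $Q_{ij}(t)$. Since $\mathbf E\mu_{B'}^2=\sum_{A\subseteq B'}W_j(A)$ for fixed $B'$,
$$
\begin{aligned}
\sum_{i\in J}\mathbf E_t\mathbf E[\mu_B^2R_{i,B}]
&\le\frac1{1-t}\,\mathbf E_t\big[\mathbf 1_{\{J\not\subseteq B'\}}\,\mathbf E\mu_{B'}^2\big]\\
&=\sum_AW_j(A)\,t^{|A|}\,\frac{1-t^{\,n-|A\cap J|}}{1-t}.
\end{aligned} \tag{11}
$$
For $A\ne\emptyset$, the coefficient of $W_j(A)$ is at most $t(n-|A\cap J|)$. For $A=\emptyset$, it is $1+t+\dots+t^{n-1}\le nt+1-t$. Adding Equations 10 and 11 yields
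$$
\sum_{i\in J}Q_{ij}(t)\le\sum_{i\in J}(c_{ij}^2-ta_{ji})+nt+(1-t)m_j^2,
$$
which rearranges to the claim. ∎

We also need a limit on how well a biased cell can reveal an input when all its other inputs are known.

**Lemma 3.** *Suppose $a=a_{ij}>0$. Put $b=\sqrt{a_{ji}}$, $\delta=1-Q_{ij}(1)$ and $\alpha=a(1-\delta)$. Then*
$$
\alpha\,(|m_j|-\delta)\le b\sqrt{\alpha(1-\alpha)}.
$$

*Proof.* Write $u=u_{ij}$ and $Q=Q_{ij}(1)$. Let $z$ collect the inputs to cell $j$ other than $Z_{ij}$, and let $z'$ be an independent copy of $z$. For fixed $z$, let $\xi_z$ be the response of cell $j$ as a function of $Z_{ij}$, with mean $\mu_z$ and variance $v_z=1-\mu_z^2$. All variances and covariances in this proof are taken over $Z_{ij}$.

Set $g_z=\operatorname{Cov}(u,\xi_z)/v_z$, with $g_z=0$ if $v_z=0$, and set $R_z=g_z^2v_z$. As in Equation 9, $\mathbf E_zR_z=Q$.

We use the following observation twice. If $|w|\le1$ and $\xi$ is a nonconstant sign, then $\mathbf E[w\mid\xi]=\lambda+\beta\xi$, where $\beta=\operatorname{Cov}(w,\xi)/\operatorname{Var}\xi$ and $|\lambda|+|\beta|\le1$.

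Taking $w=m_i+\sqrt a\,u$ and $\xi=\xi_z$ shows that $g_z^2\le1/a$.

Next fix $z'$ with $v_{z'}>0$, and take $w=\xi_z$ and $\xi=\xi_{z'}$. Then $\mu_z=\lambda+\beta\mu_{z'}$. The function $\mathbf E_z\xi_z$ has variance $b^2$, so $|\mathbf E_z\beta|\le b/\sqrt{v_{z'}}$. Averaging over $z$ gives
$$
|m_j|\le1-\frac{\mathbf E_z|\operatorname{Cov}(\xi_z,\xi_{z'})|}{v_{z'}}+\frac{b\,|\mu_{z'}|}{\sqrt{v_{z'}}}.
$$
Multiply by $R_{z'}$ and average over $z'$, counting terms with $v_{z'}=0$ as zero:
$$
Q|m_j|\le Q-\mathbf E_{z,z'}\big[g_{z'}^2|\operatorname{Cov}(\xi_z,\xi_{z'})|\big]
+b\,\mathbf E_z\Big[\frac{R_z|\mu_z|}{\sqrt{v_z}}\Big]. \tag{12}
$$

By symmetry, $g_{z'}^2$ in the first expectation can be replaced by $(g_z^2+g_{z'}^2)/2$, which is at least $|g_zg_{z'}|$. With $\psi=\mathbf E_z[g_z\xi_z]$, that expectation is therefore at least
$$
\mathbf E_{z,z'}\big[g_zg_{z'}\operatorname{Cov}(\xi_z,\xi_{z'})\big]
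=\operatorname{Var}\psi\ \ge\ \operatorname{Cov}(u,\psi)^2=Q^2 .
$$
By Cauchy–Schwarz, the square of the second expectation is at most
$$
Q\,\mathbf E_z[g_z^2\mu_z^2]=Q\,(\mathbf E_zg_z^2-Q)\le Q\,(1/a-Q).
$$
Equation 12 now gives $Q(|m_j|-\delta)\le b\sqrt{Q(1/a-Q)}$. Multiplying by $a$ proves the lemma. ∎

### Entropy accounted for by the pairwise model

**Lemma 4.** *Let $\kappa=(1-\ln2)/(2\ln2)=0.2213\ldots$ Then*
$$
T(Y)\ge\kappa\sum_{i\ne j}\rho_{ij}^2. \tag{13}
$$
*Moreover, if each cell $j$ in a set $C$ is assigned a partner $j^*\ne j$, then*
$$
T(Y)\ge\frac16\sum_{i\ne j}\rho_{ij}^2+\frac4{45}\sum_{j\in C}\rho_{j^*j}^2. \tag{14}
$$

*Proof.* Equation 7 gives $\rho_{jk}^2\le a_{jk}a_{kj}$, and $\sum_ka_{jk}\le1$. So, for any real numbers $w_j$,
$$
\sum_{j\ne k}w_jw_k\rho_{jk}\le\frac12\sum_{j\ne k}(w_j^2a_{jk}+w_k^2a_{kj})\le\sum_jw_j^2 .
$$
This is a covariance constraint of the kind derived in [10].

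Fix $i$, and put $r_i=\sum_{j\ne i}\rho_{ij}^2$ and $M_B=\sum_{j\in B}\rho_{ij}Y_j$. Then
$$
\mathbf E_t\operatorname{Cov}(Y_i,M_B)=tr_i,\qquad
\mathbf E_t\operatorname{Var}M_B\le(t+t^2)r_i .
$$
For any $\lambda$, we have $V_i^Y(B)\ge2\lambda\operatorname{Cov}(Y_i,M_B)-\lambda^2\operatorname{Var}M_B$. Taking $\lambda=1/(1+t)$ gives $\mathbf E_tV_i^Y(B)\ge r_i\,t/(1+t)$. Since $\int_0^1t/(1+t)\,dt=1-\ln2$, Equations 5 and 6 yield Equation 13.

If $j^*\in B$, then $V_j^Y(B)\ge\rho_{j^*j}^2$. This event has probability $t$, so Equations 5 and 6 also give
$$
T(Y)\ge\frac1{4\ln2}\sum_{j\in C}\rho_{j^*j}^2 .
$$
Equation 14 follows from these two bounds, because
$$
\frac1{6\kappa}+\frac{16\ln2}{45}<0.7530+0.2465<1. \qquad ∎
$$

### A scalar inequality

**Lemma 5.** *Let $m,\delta\in[0,1]$, $a\in(0,1]$, $b\ge0$ and $\alpha=a(1-\delta)$. Suppose that $\alpha(m-\delta)\le b\sqrt{\alpha(1-\alpha)}$, and put*
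$$
G=\frac{m^2}6-\frac{11}{90}\,\delta^2(3-\delta).
$$
*Then $a\,(G-\frac4{45}b^2)\le s(m)$, and the inequality is strict if $m>0$.*

*Proof.* If $G\le0$, this follows from Equation 4. Assume $G>0$, so that $m>0$.

Suppose first that $\delta\ge0.3$. Then $G\le m^2/6-0.0297$, and Equation 4 gives
$$
s(m)-G\ge0.12\,m^4-0.1121\,m^2+0.0297>0,
$$
because this quadratic in $m^2$ has negative discriminant. Hence $aG\le G<s(m)$.

Now suppose that $\delta<0.3$. Then $0<G\le(m^2-1.98\,\delta^2)/6$, so $m^2>1.98\,\delta^2$. Equation 4 gives
$$
\frac{(1-\delta)\,s(m)}{m^2}\ \ge\ 0.0546(1-\delta)+0.166\,\delta^2\ \ge\ 0.0546-\frac{0.0546^2}{0.664}\ >\ \frac1{20}. \tag{15}
$$
The hypothesis and the arithmetic–geometric mean inequality give
$$
\tfrac2{15}\,\alpha m(m-\delta)\le\tfrac2{15}\,mb\sqrt{\alpha(1-\alpha)}\le\tfrac4{45}\,\alpha b^2+\tfrac1{20}(1-\alpha)m^2 .
$$
Consequently,
$$
\begin{aligned}
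\alpha\Big(G-\frac4{45}b^2\Big)
&\le\frac{m^2}{20}+\alpha\Big(G-\frac{m^2}{20}-\frac2{15}m(m-\delta)\Big)\\
&\le\frac{m^2}{20}-\frac\alpha{60}\big((m-4\delta)^2+3.8\,\delta^2\big)\ \le\ \frac{m^2}{20}.
\end{aligned}
$$
Dividing by $1-\delta$ and using Equation 15 completes the proof. ∎

### Proof of the bound

For each cell $j$, let $J_j$ be the set of cells $i$ with $a_{ij}>0$ and $L_{ij}>0$. Let $C$ be the set of cells $j$ for which $J_j$ is nonempty. For $j\in C$, choose $j^*\in J_j$ to maximize $a_{j^*j}$. Equations 2, 8 and 14 give
$$
D_{KL}(P,\tilde P)\le\frac N3+\sum_j e_j,\qquad
e_j=\sum_{i\in J_j}a_{ij}L_{ij}-\frac4{45}\rho_{j^*j}^2-s(m_j), \tag{16}
$$
where $e_j=-s(m_j)$ for $j\notin C$. We claim that $e_j\le0$, with strict inequality if $m_j\ne0$. For $j\notin C$, this is Equation 4.

Fix $j\in C$, and abbreviate
$$
m=|m_j|,\qquad a=a_{j^*j},\qquad b=\sqrt{a_{jj^*}},\qquad c=c_{j^*j},\qquad \delta=1-Q_{j^*j}(1).
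$$
We bound $\sum_{i\in J_j}L_{ij}$ in two ways.

First, apply Lemma 2 to $J_j$. By Equation 7, all the terms $a_{ji}-c_{ij}^2$ are nonnegative, and we keep only the one for $i=j^*$. Multiplying by $t$ and integrating gives
$$
\sum_{i\in J_j}L_{ij}\le\frac{m^2}6-\frac{b^2-c^2}3. \tag{17}
$$

Second, $Q_{j^*j}(t)\le1-\delta$ implies $y_{j^*j}(t)\le1-\delta-t$. For $t\le1-\delta$, apply Lemma 2 to $J_j$. For $t>1-\delta$, apply it to $J_j\setminus\{j^*\}$ and add this bound on $y_{j^*j}$. In both cases,
$$
\sum_{i\in J_j}y_{ij}(t)\le(1-t)m^2-\max(0,\,t-1+\delta).
$$
Multiplying by $t$ and integrating gives
$$
\sum_{i\in J_j}L_{ij}\le\frac{m^2}6-\frac{\delta^2(3-\delta)}6. \tag{18}
$$

Combining Equations 17 and 18 with weights $4/15$ and $11/15$ yields
$$
\sum_{i\in J_j}L_{ij}\le G-\tfrac4{45}(b^2-c^2),
$$
with $G$ as in Lemma 5. On $J_j$ we have $L_{ij}>0$ and $a_{ij}\le a$. Since also $\rho_{j^*j}^2=ac^2$,
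$$
e_j\le a\Big(G-\frac4{45}b^2\Big)-s(m).
$$
Lemma 3 supplies the hypothesis of Lemma 5, which proves the claim. Hence $D_{KL}(P,\tilde P)\le N/3$. ∎

### The case of equality

Independent XOR triplets are unbiased and pairwise independent, and have $H(X)=2N/3$. They therefore give equality.

Conversely, suppose that $D_{KL}(P,\tilde P)=N/3$. Then every $e_j$ in Equation 16 is zero, so every $m_j$ is zero. Lemma 2, applied to single cells, gives $y_{ij}(t)\le0$. Equations 8 and 13 now imply
$$
\frac N3\le\frac N3-\Big(\kappa-\frac16\Big)\sum_{i\ne j}\rho_{ij}^2 .
$$
Thus all $\rho_{ij}$ vanish. It follows that $\tilde P$ is uniform, $T(X)=N/3$ and $Q_{ij}(t)\le t$.

Equation 5 and Lemma 1 give
$$
\mathbf E_tI(X_i;X_B)\le\mathbf E_tV_i^X(B)\le t^2 .
$$
All three expressions are polynomials in $t$. By Equation 6 they must coincide, for every $i$. In particular, $I(X_i;X_B)=V_i^X(B)$ for every $B$.

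The responses are unbiased and pairwise independent. Hence $V_i^X(B)=0$ for $|B|\le1$, and
$$
\mathbf E[X_i\mid X_j,X_k]=\tau_{ijk}X_jX_k,\qquad \tau_{ijk}=\mathbf E[X_iX_jX_k].
$$
Comparing coefficients of $t^2$ gives $\sum_{\{j,k\}}\tau_{ijk}^2=1$, where the sum is over pairs of cells other than $i$. The equality of information and variance for $B=\{j,k\}$ reads $1-h(\tau_{ijk})=\tau_{ijk}^2$, so $\tau_{ijk}\in\{0,\pm1\}$.

Each cell therefore belongs to exactly one triplet with constant product. These triplets partition the population, and pairwise independence makes each an XOR triplet. Their entropies sum to $2N/3=H(X)$, so they are mutually independent. ∎
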